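# Pigeonhole Posterior Sampling at Nearly Optimal Cost for Large Crossed Mixed Effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of sampling the joint posterior of the regression coefficients and variance components in a crossed mixed effects model with $N$ observations. Zhang and Li (2022) state that their pigeonhole stochastic gradient Langevin dynamics (PSGLD) reaches total variation error $O(N^{-\zeta})$ from a warm start after order $\rho^{-4}N^{4(1+\zeta)}\log N$ iterations, where $\rho$ is the Cheeger constant of the target. For the same target and under weaker assumptions, we construct a subset-based sampler that reaches error $\varepsilon$ in $N\,\mathrm{polylog}(N/\varepsilon)$ operations. It needs no Cheeger constant, warm start or eigenvalue condition, and the model may be misspecified. The cost is optimal up to logarithmic factors. We also show that the algorithm has to be changed. On a correctly specified example, the total variation error of PSGLD tends to one, so the earlier bound fails as stated. On a second example, $\rho$ is exponentially small.

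## 1 Introduction

Ratings and survey responses often form a very large table, of which only a part is observed. The basic regression model for such a table is

$$Y_{ij}=x_{ij}^\top b+\alpha_i+\beta_j+e_{ij},\qquad 1\le i\le R,\quad 1\le j\le C. \tag{1}$$

Here $b\in\mathbb R^p$, and $\alpha_i,\beta_j,e_{ij}$ are independent centered normal variables with unknown variances $\sigma_\alpha^2,\sigma_\beta^2,\sigma_e^2$. Observations that share a row or a column are correlated, so the likelihood does not factorize. With $N$ observations and $R\asymp C\asymp\sqrt N$, one evaluation by Cholesky factorization costs order $N^{3/2}$. Cheaper point estimates can be obtained from moments (Gao and Owen, 2020), backfitting (Ghosh et al., 2022) and Krylov methods (Kündig and Sigrist, 2025).

For Bayesian inference, costs linear in $N$ are known for collapsed Gibbs samplers (Papaspiliopoulos et al., 2020, 2023), their couplings (Ceriani et al., 2024) and conjugate gradient samplers (Pandolfi et al., 2024). These analyses hold the variance components fixed, which makes the target Gaussian, and they use balance or randomness of the design. With unknown variances the posterior can be multimodal.

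Stochastic gradient methods (Welling and Teh, 2011) offer another route. Zou et al. (2021) treat non-log-concave targets through the Cheeger constant. Chen et al. (2026) obtain polylogarithmic dependence on the accuracy under a Poincaré inequality, given unbiased queries with light tails. For model (1), Zhang and Li (2022) proposed PSGLD, which takes its gradient from a random $r\times c$ block of the table. Their Theorem 1 allows misspecification and assumes $N\asymp RC$. It asserts an error $O(N^{-\zeta})$ after order $\rho^{-4}N^{4(1+\zeta)}\log N$ iterations.

We keep their model, prior, target and distance, and obtain the same error at a total cost of $N(\log N)^{O(1)}$ for every $\zeta>0$. To our knowledge, this is the first nearly linear bound for this posterior that holds for arbitrary bounded responses and every missing pattern with $N\asymp RC$. Two obstacles have to be overcome.

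The first is bias. The likelihood of a block ignores what the rest of the table reveals about its random effects, and smaller Langevin steps do not remove the resulting error. We instead let successive blocks correct a stored vector, as in the randomized Gauss–Seidel method of Leventhal and Lewis (2010). We estimate the determinant from returns of random walks, following Lyons and Oveis Gharan (2018), and interpolate over the variance ratios, as Dong et al. (2017) do for kernel parameters. General algorithms for such determinants (Durfee et al., 2020; Li and Yang, 2026) have cost polynomial in the inverse accuracy. Our estimator has light tails and negligible bias. Its noise can therefore be removed by a Poisson acceptance step (Beskos et al., 2006), which we use in the clipped form of Chen et al. (2026).

The second obstacle is that $\rho$ can be smaller than $e^{-\sqrt N/2}$. We show that, in suitable coordinates, the posterior is within a constant factor of a mixture of $N(\log N)^{O(1)}$ log-concave densities, and we weigh all of them. Koehler et al. (2022) use a related decomposition for Ising models. Our contributions are the variance and cost analysis of the walks on the design, the decomposition of this posterior, and the resulting upper and lower bounds.

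Section 2 fixes the notation and the target. Section 3 describes the algorithms, Section 4 states the theorems, and Section 5 discusses their limits. The proofs are in the Supplementary Material.

## 2 Model Setup and Prior Specification

Let $Z$ be the $R\times C$ matrix with $Z_{ij}=1$ if $Y_{ij}$ is observed and $Z_{ij}=0$ otherwise. Its row sums $N_{i\bullet}$ and column sums $N_{\bullet j}$ are assumed positive. After transposing the table if needed, $C\le R$. The missing pattern enters our bounds through

$$\kappa=\sum_{i,j}\frac{Z_{ij}}{N_{i\bullet}N_{\bullet j}}.$$

Summing first over $i$ and using $N_{i\bullet}\le C$ gives

$$1\le\kappa\le C/\min_iN_{i\bullet}. \tag{2}$$

Stack the observations in $y\in\mathbb R^N$ and the covariates in $X\in\mathbb R^{N\times p}$. Let $Z_\alpha\in\{0,1\}^{N\times R}$ and $Z_\beta\in\{0,1\}^{N\times C}$ indicate the row and column of each observation. The likelihood is that of $y\sim\mathcal N(Xb,\Sigma)$, where

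$$\Sigma=\sigma_e^2I+\sigma_\alpha^2Z_\alpha Z_\alpha^\top+\sigma_\beta^2Z_\beta Z_\beta^\top .$$

The prior on $b$ is flat. The three variances have independent inverse gamma priors with shapes $\mathfrak a_1,\mathfrak a_2,\mathfrak a_3$ and rates $\mathfrak b_1,\mathfrak b_2,\mathfrak b_3$. Write $\eta=(\eta_\alpha,\eta_\beta,\eta_e)$ for the log variances and $\theta=(b,\eta)$. As in Zhang and Li (2022), the target $\Pi_N^*$ is the posterior conditioned on the sieve

$$\Theta_N=\{\|b\|_\infty\le B_0\log N,\ |\eta_\alpha|\le A_1\log\log N,\ |\eta_\beta|\le B_1\log\log N,\ |\eta_e|\le E_1\log\log N\},$$

where $B_0,A_1,B_1,E_1$ are arbitrary positive constants. The Cheeger constant $\rho$ is the largest number such that

$$\liminf_{d\downarrow0}\frac{\Pi_N^*(\mathcal A_d)-\Pi_N^*(\mathcal A)}{d}\ge\rho\min\{\Pi_N^*(\mathcal A),1-\Pi_N^*(\mathcal A)\}$$

for all measurable $\mathcal A\subseteq\Theta_N$, where $\mathcal A_d$ is the $d$-neighborhood of $\mathcal A$.

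We count real arithmetic, elementary functions, memory accesses and uniform random numbers as unit operations. The dimension $p$, the block sizes $r,c$, the prior and the sieve constants are fixed. For $T$ draws at accuracy $\varepsilon$, the notation $\tilde O$ hides a fixed power of $\log(NT/\varepsilon)$. In statements that involve no $\varepsilon$, it hides a fixed power of $\log N$.

## 3 Subset-Based Sampling for Crossed Mixed Effects Models

We use the coordinates

$$z=(\gamma,s,t_1,t_2)=(b,\,1,\,\sigma_\alpha,\,\sigma_\beta)/\sigma_e,\qquad t=(t_1,t_2),$$

and put $V(t)=I+t_1^2Z_\alpha Z_\alpha^\top+t_2^2Z_\beta Z_\beta^\top$. The Jacobian is $|\partial\theta/\partial z|=8s^{-p-1}/(t_1t_2)$. Hence the target has density proportional to $e^{-U}$ on the image $\mathcal K$ of $\Theta_N$, where

$$\begin{aligned}U(z)={}&\tfrac12(sy-X\gamma)^\top V^{-1}(sy-X\gamma)+s^2\Big(\frac{\mathfrak b_1}{t_1^2}+\frac{\mathfrak b_2}{t_2^2}+\mathfrak b_3\Big)-N'\log s\\&+\tfrac12\log\det V+(2\mathfrak a_1+1)\log t_1+(2\mathfrak a_2+1)\log t_2\end{aligned}\tag{3}$$

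and $N'=N-p-1+2(\mathfrak a_1+\mathfrak a_2+\mathfrak a_3)$.

The set $\mathcal K$ is a polytope. The coordinate $s$ lies in $I_0=[(\log N)^{-E_1/2},(\log N)^{E_1/2}]$, and each other coordinate $z_l$ lies in $sI_l$ for an interval $I_l$ given by the sieve. With $\Lambda=(\log N)^{A_1+B_1+E_1+2}$ and $N$ large,

$$\mathcal K\subset\mathcal B:=[-\Lambda,\Lambda]^p\times I_0\times[1/\Lambda,\Lambda]^2 .$$

### 3.1 Computing the Likelihood from Subsets

The first term of (3) depends on the data only through the $(p+1)\times(p+1)$ matrix $M(t)=(X,y)^\top V^{-1}(X,y)$. To solve $Vw=v$, start from $w=0$ and repeat the following *pigeonhole step*. Choose an observed cell uniformly at random, take any $r\times c$ block containing it, and let $S$ be the set of observed cells in the block. Then update

$$w_S\leftarrow w_S+(V_{SS})^{-1}(v-Vw)_S. \tag{4}$$

We store the row and column sums of $w$. Since $(Vw)_{ij}=w_{ij}+t_1^2w_{i\bullet}+t_2^2w_{\bullet j}$, one step costs $\tilde O(1)$ after the cells have been sorted.

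For the determinant, define

$$D_1=\mathrm{diag}(N_{i\bullet}+t_1^{-2}),\quad D_2=\mathrm{diag}(N_{\bullet j}+t_2^{-2}),\quad Q=\begin{pmatrix}D_1&Z\\Z^\top&D_2\end{pmatrix},\quad P=D_2^{-1}Z^\top D_1^{-1}Z.$$

Sylvester's identity gives $\det V=t_1^{2R}t_2^{2C}\det Q$, and a Schur complement gives $\det Q=\det D_1\det D_2\det(I-P)$. Thus $\log\det V=\Delta-W$, where

$$\Delta(t)=\sum_i\log(1+t_1^2N_{i\bullet})+\sum_j\log(1+t_2^2N_{\bullet j}),\qquad W(t)=\sum_{k\ge1}\frac{\operatorname{tr}P^k}{k}. \tag{5}$$

The matrix $P$ is the transition matrix of a killed random walk on the columns. At column $j$, the walk survives with probability $N_{\bullet j}/(N_{\bullet j}+t_2^{-2})$ and moves to the row $i$ of a uniformly chosen observed cell of that column. It then survives with probability $N_{i\bullet}/(N_{i\bullet}+t_1^{-2})$ and moves to the column of a uniformly chosen observed cell of row $i$. Each step uses two cells. Section S1 defines an estimator $\widetilde W_{a,\delta}(t)$ from the returns of such walks, with accuracy $a$ and bias at most $\delta$.

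### 3.2 The Pigeonhole Rejection Sampler

Let $L=K_0N\Lambda^6$, with the constant $K_0$ of Lemma S.1. Partition $[1/\Lambda,\Lambda]^2$ into $\tilde O(N)$ equal squares $\mathcal S_k$ with centers $\tau_k$ and side between $L^{-1/2}/2$ and $L^{-1/2}$. On $\mathcal B$, define

$$\psi(z)=\sum_l\operatorname{dist}(z_l,sI_l),\qquad h_k(z)=\exp\{-U(z)-L\|t-\tau_k\|^2-2L\psi(z)\}. \tag{6}$$

The sum in $\psi$ runs over the $p+2$ coordinates other than $s$. To produce $T$ draws at accuracy $\varepsilon$, set $\delta=\varepsilon/(16T)$.

**Algorithm 1 (set-up).**

- **(a)** On a Chebyshev grid of $\tilde O(1)$ values of $(\log t_1^2,\log t_2^2)$, compute $\Delta$ directly, $M$ by pigeonhole steps, and $W$ by random walks. Lemma S.4 gives the accuracies. Interpolate to obtain $\widehat\Delta,\widehat M,\widehat W$, and substitute them in (3) to obtain $\widehat U$.
- **(b)** For each $k$, use $\widehat U$ and Lemma S.5 to construct an envelope $g_k\ge h_k$. Store the cumulative sums of the masses $G_k=\int g_k$.

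**Algorithm 2 (one draw).** Repeat the following round until a point is accepted, and return the corresponding $\theta$.

- **(a)** Choose $k$ with probability proportional to $G_k$, and draw $z$ from $g_k/G_k$. Reject unless $z\in\mathcal K$ and $t\in\mathcal S_k$. Retain $z$ with probability $\min\{1,e^{-\widehat U(z)-2}/g_k(z)\}$.
- **(b)** Draw $J\sim\mathrm{Poisson}(1)$ and independent copies $\xi_1,\dots,\xi_J$ of $\{1+\widetilde W_{1/2,\delta}(t)-\widehat W(t)\}/2$, each clipped to $[0,1]$. Accept $z$ with probability $\prod_{j\le J}\xi_j$.

We cap the number of rounds and each $J$ at a large constant multiple of $\log(2T/\varepsilon)$. If a cap is exceeded, the algorithm returns $\theta=0$.

### 3.3 Validity of the Acceptance Steps

Step (a) produces a point with density proportional to $e^{-\widehat U}$ on $\mathcal K$. The only appreciable error in $\widehat U$ comes from $\widehat W$. Given $z$, Step (b) accepts with probability

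$$\sum_{j\ge0}\frac{e^{-1}(\mathbb E\xi_1)^j}{j!}=\exp(\mathbb E\xi_1-1). \tag{7}$$

Up to a factor $e^{\pm\delta}$, this equals $e^{-1/2}\exp\{(W-\widehat W)/2\}$, which cancels that error. The determinant therefore never has to be computed to accuracy $\varepsilon$. Section S2.3 gives the details.

## 4 Convergence Analysis of the Pigeonhole Rejection Sampler

We use two assumptions.

**Assumption 1.** $N\ge\underline c\,RC$ for a constant $\underline c>0$.

**Assumption 2.** Every observed cell satisfies $|Y_{ij}|\le C_y\log N$ and $\|x_{ij}\|_\infty\le C_x$, for constants $C_y,C_x$.

Assumption 1 is contained in the first assumption of Zhang and Li (2022). Their second assumption implies ours with probability at least $1-N\exp(-\frac12\log^2N)$, and hence almost surely for all large $N$. We do not use their other two assumptions, which concern the eigenvalues of the covariates, the step sizes and the warm start.

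**Theorem 1.** *Suppose that Assumption 2 holds and $N$ is sufficiently large. Let $T\ge1$ and $\varepsilon\in(0,1)$. Let $\theta^{(1)},\dots,\theta^{(T)}$ come from one run of Algorithm 1 and $T$ runs of Algorithm 2.*

*(i) For every missing pattern, the total cost is $\tilde O(N+TC\kappa)$, and*

$$\big\|\mathrm{Law}(\theta^{(1)},\dots,\theta^{(T)})-(\Pi_N^*)^{\otimes T}\big\|_{\rm TV}\le\varepsilon .$$

*(ii) Under Assumption 1, one draw costs $\tilde O(N)$, set-up included. In particular, for every fixed $\zeta>0$, the error $N^{-\zeta}$ is reached in $N(\log N)^{O(1)}$ operations. If $\min_iN_{i\bullet}\ge\underline c\,C$, then $T$ draws cost $\tilde O(N+T\sqrt N)$.*

*(iii) For each measurable $f$ with $|f|\le C_f$, with probability at least $1-2\varepsilon$,*

$$\Big|\frac1T\sum_{l=1}^Tf(\theta^{(l)})-\int f\,d\Pi_N^*\Big|\le C_f\sqrt{\frac{2\log(2/\varepsilon)}{T}} .$$

The data are fixed throughout, and the probabilities refer only to the algorithm. Part (ii) lowers the exponent $4(1+\zeta)$ to one and removes $\rho$. When a fixed fraction of each row is observed, each additional, essentially independent draw costs $\tilde O(\sqrt N)$. Part (iii) gives a rate where the earlier theorem asserts only convergence in probability.

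Part (i) also covers designs outside Assumption 1. For example, take $R=C$ with at least $\sqrt C$ observations in each row. Then (2) gives $C\kappa\le N$, although the observed fraction may tend to zero.

The exponent one cannot be lowered.

**Proposition 1.** *Let $R=C$ be even and large, with no missing cells, $p=1$ and $x_{ij}=(-1)^{i+j}$. Suppose that an algorithm has total variation error at most $1/10$ for every data set with $|Y_{ij}|\le1$. Then it reads at least $N/400$ responses in the worst case.*

We next show that no bound of this kind holds for PSGLD with small steps. Each PSGLD iteration samples a uniform $r\times c$ block and runs $m$ Gibbs sweeps for its random effects, given the data in that block alone. It then takes a Langevin step with the rescaled average gradient, conditioning the Gaussian noise to keep $\theta$ in $\Theta_N$. We start the random effects at zero and write $\epsilon_b$ for the step size of $b$.

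**Theorem 2.** *Let $R=C$, with no missing cells, $p=1$ and $x_{ij}=1$. Let the data follow (1) with a fixed $b$ and fixed positive variances. With probability tending to one over the data, both of the following hold.*

*(i) The Cheeger constant satisfies $\rho\ge N^{-13}$.*

*(ii) If $m\ge\sqrt N$, $\epsilon_b\le N^{-2}$ and $T\epsilon_b\ge N^{-1/2}$, then for every initial distribution on $\Theta_N$, the $T$th PSGLD iterate satisfies*

$$\big\|\mathrm{Law}(\theta^{(T)})-\Pi_N^*\big\|_{\rm TV}\ge1-\tilde O(N^{-1/6}).$$

Theorem 1(i) of Zhang and Li (2022) bounds this distance by $\lambda(1-C_1\rho^2\epsilon_{\max})^T+C_2N^{-\zeta}$, for a $\lambda$-warm start and $\epsilon_{\max}\asymp\min(\rho^2,1)N^{-4(1+\zeta)}$. We read their output distribution as the law of the iterate, since an empirical measure is always at distance one from $\Pi_N^*$.

Start the chain from $\Pi_N^*$ with equal step sizes, $m=N$ and $T=\lceil N^{57+4\zeta}\rceil$. All their assumptions hold, and their bound tends to zero by part (i) of Theorem 2. This contradicts part (ii). The step that fails is in the proof of their Lemma S.6, where the block gradient is treated as unbiased for the full gradient. Theorem 2 does not address their numerical experiments, which use much larger, tuned steps.

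Even with an unbiased gradient, a bound polynomial in $1/\rho$ could not imply Theorem 1.

**Proposition 2.** *Suppose that $\sigma_\alpha^2$ and $\sigma_\beta^2$ have the same prior. There are data sets with $N\to\infty$ that satisfy Assumptions 1 and 2 and have $\rho\le e^{-\sqrt N/2}$.*

## 5 Discussion

Under Assumptions 1 and 2, Theorem 1 and Proposition 1 determine the worst-case cost of sampling $\Pi_N^*$ up to logarithmic factors. This is a complexity result, and we report no experiments. The logarithmic factors are large, and their exponent grows with $p$ and the sieve constants. The cost is polynomial in $\Lambda$, so our proof does not remove the sieve.

For very sparse designs, $C\kappa$ can be of order $N^2$. Whether nearly linear cost is possible there for arbitrary data remains open. Extensions to more than two factors or to non-Gaussian responses would require a replacement for the random walk representation (5).

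# Supplementary Material

Throughout, $N$ is sufficiently large. In particular, $N'>0$ and all entries of $(X,y)$ are bounded by $\Lambda$.

## S1 Formulas of the Random Walk Estimator

Given $a,\delta\in(0,1]$, put

$$\omega=2\log\frac{12C\Lambda^2}{a\delta},\qquad\Gamma=\lceil2\Lambda^2\omega\rceil,\qquad\ell_*=\lceil\log_2(C\Gamma)\rceil,\qquad\nu=\frac{8(\ell_*+2)\omega}{a^2}.$$

A walk of level $\ell\in\{0,\dots,\ell_*\}$ starts at a uniform column $j_0$ and follows $P$ for at most $2^{\ell+1}$ steps. Its score is

$$\min\Big\{C\sum_{2^\ell\le k<2^{\ell+1}}\frac{\mathbf 1(j_k=j_0)}{k},\ \ C\Gamma2^{-\ell}\Big\},$$

where the indicator is zero after the walk is killed. At level $\ell$, average the scores of $n_\ell=\lceil\nu\kappa C\Gamma2^{-\ell}\rceil$ walks. The estimator $\widetilde W_{a,\delta}(t)$ is the sum of these averages over all levels. All walks are independent.

## S2 Proof of Theorem 1

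### S2.1 Technical Lemmas on the Likelihood

**Lemma S.1.** *For a sufficiently large constant $K_0$, the function $U$ is $L$-Lipschitz on $\mathcal B$, each $h_k$ is log-concave on $\mathcal B$, and*

$$\sum_k\int_{\mathcal B}h_k\le21\cdot5^{p+2}\int_{\mathcal K}e^{-U}.$$

*Proof.* Write $v_l=t_l^2$, $V_1=Z_\alpha Z_\alpha^\top$, $V_2=Z_\beta Z_\beta^\top$ and $\tilde y=sy-X\gamma$. Let $U_1(\gamma,s,v)$ be the first line of (3) and $U_2(t)$ the second.

The function $U_1$ is jointly convex in $(\gamma,s,v)$. Its first term equals $\sup_w\{w^\top\tilde y-\frac12w^\top Vw\}$, a supremum of affine functions. The functions $s^2/v_l$, $s^2$ and $-\log s$ are also convex.

Since $v_lV_l\preceq V$ and $I\preceq V$,

$$v_l|\partial_{v_l}U_1|=\tfrac12\tilde y^\top V^{-1}(v_lV_l)V^{-1}\tilde y+\frac{\mathfrak b_ls^2}{v_l}\le\tfrac12\|\tilde y\|^2+\mathfrak b_l\Lambda^4=O(N\Lambda^4).$$

The derivatives in $\gamma$ and $s$ are $O(N\Lambda^3)$. By the chain rule, the Hessian of $U_1$ with respect to $z$ is a positive semidefinite matrix plus the two diagonal entries $2\partial_{v_l}U_1=O(N\Lambda^6)$ in the positions of $t_1,t_2$.

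The first derivatives of $\log\det V$ in $v$ are $\operatorname{tr}(V^{-1}V_l)\le N/v_l$. The second derivatives have absolute value $\operatorname{tr}(V^{-1}V_lV^{-1}V_{l'})\le N/(v_lv_{l'})$. So the first and second derivatives of $U_2$ are $O(N\Lambda^2)$. For large $K_0$, it follows that $U$ is $L$-Lipschitz and $U+L\|t\|^2$ is convex. Each term of $\psi$ is a maximum of three affine functions. Hence $h_k$ is log-concave.

Comparing a sum with an integral in each coordinate gives

$$\sum_ke^{-L\|t-\tau_k\|^2}\le(1+2\sqrt\pi)^2<21 .$$

It remains to bound $\int_{\mathcal B}e^{-U-2L\psi}$. Fix all coordinates but one $z_l$, which is not $s$, and let $x$ be an endpoint of $sI_l$. By the Lipschitz bound, the integral of $e^{-U-2L\operatorname{dist}(z_l,sI_l)}$ beyond $x$ is at most $e^{-U(x)}/L$. The interval $sI_l$ has length at least $1/L$, so the integral over it is at least $(1-e^{-1})e^{-U(x)}/L$. Restricting $z_l$ to $sI_l$ therefore loses a factor of at most $1+2/(1-e^{-1})<5$. Apply this to the $p+2$ coordinates in turn. ∎

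**Lemma S.2.** *Let $t\in[1/\Lambda,\Lambda]^2$, let $v,v'$ be columns of $(X,y)$, and let $w$ result from $k$ pigeonhole steps for $Vw=v$. Then*

$$\mathbb E\big(v'^\top w-v'^\top V^{-1}v\big)^2\le N^2\Lambda^4\exp\{-k/(3\Lambda^2N)\}.$$

*Proof.* Put $d=v-Vw$ and $\mathcal E=d^\top V^{-1}d$. Step (4) minimizes $\mathcal E$ over $w_S$. It decreases $\mathcal E$ at least as much as minimizing over the chosen cell $(i,j)$ alone, and that decrease is $d_{ij}^2/(1+t_1^2+t_2^2)$. The expected decrease is thus at least $\|d\|^2/(3\Lambda^2N)\ge\mathcal E/(3\Lambda^2N)$. Initially $\mathcal E\le N\Lambda^2$. Finally, $(v'^\top V^{-1}d)^2\le N\Lambda^2\mathcal E$ by the Cauchy–Schwarz inequality. ∎

**Lemma S.3.** *For $t\in[1/\Lambda,\Lambda]^2$, the error $E=\widetilde W_{a,\delta}(t)-W(t)$ satisfies*

$$|\mathbb EE|\le\delta,\qquad\mathbb P(|E|>a)\le\delta,\qquad\mathbb E\{|E|\mathbf 1(|E|>a)\}\le\delta .$$

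*The cost is at most $C\kappa a^{-2}$ times a fixed power of $\log\{N/(a\delta)\}$.*

*Proof.* We use three properties of $P$.

First, $P$ is similar to a positive semidefinite matrix. Since $N_{i\bullet}\le C$, its row sums are at most $C/(C+t_1^{-2})$. So its eigenvalues lie in $[0,\,1-1/(2C\Lambda^2)]$.

Second, it follows that $\operatorname{tr}P^k\le\operatorname{tr}P\le\kappa$ for all $k\ge1$.

Third, the walk makes few returns, whatever the missing pattern. The quadratic form of $Q$ is

$$t_1^{-2}\|\alpha\|^2+t_2^{-2}\|\beta\|^2+\sum_{i,j}Z_{ij}(\alpha_i+\beta_j)^2 .$$

Let $(Q^{-1})_{jj}$ be the diagonal entry of $Q^{-1}$ belonging to column $j$. Its reciprocal is the minimum of this form subject to $\beta_j=1$. Keeping only the terms for column $j$ and the rows observed in it,

$$\frac1{(Q^{-1})_{jj}}\ge t_2^{-2}+N_{\bullet j}\min_x\{t_1^{-2}x^2+(x+1)^2\}=t_2^{-2}+\frac{N_{\bullet j}}{1+t_1^2}.$$

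The Schur complement formula then gives

$$\sum_{k\ge0}(P^k)_{jj}=(N_{\bullet j}+t_2^{-2})(Q^{-1})_{jj}\le1+t_1^2\le2\Lambda^2 .$$

By the strong Markov property, the total number $\mathcal R$ of returns to the starting column satisfies $\mathbb P(\mathcal R\ge k)\le\{1-1/(2\Lambda^2)\}^k$.

*Bias.* Without the minimum, a score of level $\ell$ has mean $\sum_{2^\ell\le k<2^{\ell+1}}\operatorname{tr}P^k/k$, which is at most $\kappa$. By the first property, the terms of (5) that belong to no level sum to at most

$$\sum_{k\ge C\Gamma}\frac{C}{C\Gamma}\Big(1-\frac1{2C\Lambda^2}\Big)^k\le Ce^{-\omega}.$$

Taking the minimum lowers a score by at most $C2^{-\ell}(\mathcal R-\Gamma)_+$, and $\mathbb E(\mathcal R-\Gamma)_+\le2\Lambda^2e^{-\omega}$. Summing over levels gives $|\mathbb EE|\le6C\Lambda^2e^{-\omega}\le a\delta/2$.

*Fluctuation.* The estimator is a sum of independent terms in $[0,1/(\nu\kappa)]$, and its mean is at most $(\ell_*+1)\kappa$. Its variance is therefore at most $(\ell_*+1)/\nu\le1$. Since $\kappa\ge1$, Bernstein's inequality for a deviation $a/2$ gives

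$$\mathbb P(|E|>a)\le2\exp\Big\{-\frac{\nu a^2}{8(\ell_*+2)}\Big\}=2e^{-\omega}\le\delta .$$

Also $\mathbb EE^2\le2$. By the Cauchy–Schwarz inequality, $\mathbb E\{|E|\mathbf 1(|E|>a)\}\le2e^{-\omega/2}\le\delta$.

*Cost.* The number of walk steps is at most

$$\sum_\ell n_\ell2^{\ell+1}\le2(\ell_*+1)\nu\kappa C\Gamma+2^{\ell_*+2},$$

which is of the stated order. ∎

**Lemma S.4.** *Step (a) of Algorithm 1 can be run at cost $\tilde O(N+C\kappa)$ so that the event*

$$\mathcal G=\Big\{|\widehat W-W|\le\tfrac12\ \text{ and }\ \big|\widehat U-U+\tfrac12(\widehat W-W)\big|\le\delta\ \text{ throughout }\mathcal B\Big\}$$

*has probability at least $1-\varepsilon/4$. An evaluation of $\widehat U$ or $\widehat W$ then costs $\tilde O(1)$.*

*Proof.* We use Theorems 8.2 and 15.2 of Trefethen (2013). If a function is analytic and bounded by $B$ in the Bernstein ellipse with parameter $\varrho>1$, its interpolant in $q+1$ Chebyshev points has uniform error at most $4B\varrho^{-q}/(\varrho-1)$. The interpolation operator has norm at most $\lambda_q=1+\frac2\pi\log(q+1)$.

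Put $u_l=\log t_l^2\in[-H,H]$, where $H=2\log\Lambda$, and take $\varrho=1+1/H$. The ellipse for $[-H,H]$ lies in the region $|\operatorname{Im}u_l|\le1$, $|\operatorname{Re}u_l|\le H+1$. There $\operatorname{Re}e^{u_l}>0$, so the Hermitian part of $V$ is at least $I$. Hence $\|V^{-1}\|\le1$, and every eigenvalue of $V$ has real part at least one and modulus $O(N\Lambda^2)$. With principal logarithms, the entries of $M$ and the functions $\Delta$ and $W=\Delta-\operatorname{tr}\log V$ are analytic and $O(N^2)$ in this region.

Interpolate in one variable and then in the other. If the values at the nodes have error at most $a$, the uniform error is at most

$$(1+\lambda_q)\,O(N^2H)\,\varrho^{-q}+\lambda_q^2a .$$

Set $\delta'=\delta/\{(p+1)\Lambda\}^2$, and choose $q=\tilde O(1)$ so that the first term is at most $\delta'/2$.

At each node, compute $\Delta$ exactly. Compute the entries of $M$ within $\delta'/(2\lambda_q^2)$ and $W$ within $1/(4\lambda_q^2)$, allowing each a failure probability of $\varepsilon/\{8(p+1)^2(q+1)^2\}$. By Lemma S.2 with Markov's inequality, and by Lemma S.3, this costs $\tilde O(N+C\kappa)$ in total.

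If nothing fails, the uniform errors are at most $\delta'$ for $\Delta$ and the entries of $M$, and at most $1/2$ for $W$. The coordinates of $(\gamma,s)$ are bounded by $\Lambda$, so $\mathcal G$ holds. ∎

### S2.2 A Technical Lemma on Log-Concave Envelopes

In one dimension, the next construction combines the quartile search of Belloni et al. (2015) with a dyadic envelope, similar in spirit to that of Chewi et al. (2022).

**Lemma S.5.** *Fix $d\ge1$ and $a>0$. Let $\phi$ be convex and $G$-Lipschitz on a box in $\mathbb R^d$ with sides at most $D$. Suppose that we can evaluate a function $\widehat\phi$ with $|\widehat\phi-\phi|\le a$. Then there is a function $g\ge e^{-\phi}$ with $\int g\le K(d,a)\int e^{-\phi}$. Computing $\int g$, evaluating $g$, and sampling from $g/\int g$ each take $O(\log^d(2+GD))$ operations and evaluations of $\widehat\phi$.*

*Proof.* Let $d=1$. We maintain an interval that contains a minimizer of $\phi$, and evaluate $\widehat\phi$ at its quartile points $x_1<x_2<x_3$. If $\widehat\phi(x_i)>\widehat\phi(x_j)+2a$ for some pair, then $\phi(x_i)>\phi(x_j)$. By convexity, we may discard the side of $x_i$ that does not contain $x_j$. This removes at least a quarter of the interval.

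We stop when there is no such pair or the length is at most $1/G$. In the first case, the three values of $\phi$ differ by at most $4a$, and extending the secants through $x_2$ gives $\min\phi\ge\phi(x_2)-8a$. In either case, the midpoint $x_*$ satisfies $\phi(x_*)\le\min\phi+a'$, where $a'=8a+1$.

Write $f=e^{-\phi}$. If $x$ lies between $x_*$ and $x'$, then $\phi(x)\le\max\{\phi(x_*),\phi(x')\}$. Therefore

$$f(x')\le e^{a'}f(x). \tag{S.1}$$

Put $w_0=x_*$ and $w_j=x_*+2^{j-1}/G$ for $j\ge1$. On the part of $[w_j,w_{j+1})$ inside the domain, set $g=\exp\{-\widehat\phi(w_j)+a+a'\}$. By (S.1), $f\le g\le e^{2a+a'}f(w_j)$ there.

For $j=0$, the Lipschitz bound gives $f(w_0)\le ef$ on this piece. For $j\ge1$, the piece is at most twice as long as the preceding one, on which $f(w_j)\le e^{a'}f$. Define $g$ in the same way to the left of $x_*$. Then $g$ is a step function with $O(\log(2+GD))$ pieces, and $\int g\le e^{2a+a'}(e+2e^{a'})\int f$.

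For $d>1$, put $\phi_1(x)=-\log\int e^{-\phi(x,x')}dx'$. This function is $G$-Lipschitz because the domain is a product. It is convex because marginals of log-concave functions are log-concave (Prékopa, 1973). By induction, each section $e^{-\phi(x,\cdot)}$ has an envelope $g_x$ whose mass $m_x$ satisfies

$$e^{-\phi_1(x)}\le m_x\le Ke^{-\phi_1(x)},\qquad K=K(d-1,a).$$

Apply the case $d=1$ to $\phi_1$, with the approximation $-\log m_x$, to obtain an envelope $\bar g$. Set $g(x,x')=K\bar g(x)g_x(x')/m_x$. Then $g\ge g_x\ge e^{-\phi}$, and

$$\int g=K\int\bar g\le K\cdot K(1,\log K)\int e^{-\phi}.$$

To sample, draw $x$ from $\bar g$ and then $x'$ from $g_x$. Each dimension multiplies the cost by $O(\log(2+GD))$. ∎

### S2.3 Proof of Theorem 1

*Proof of Part (i).* Condition on an outcome of Algorithm 1 in $\mathcal G$. Then $|\widehat U-U|\le1$. By Lemma S.1, $-\log h_k$ is convex and $O(L\Lambda)$-Lipschitz. Lemma S.5, with $d=p+3$ and $a=1$, constructs each $g_k$ at cost $\tilde O(1)$. The two lemmas give

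$$G_+:=\sum_kG_k\le K_1\int_{\mathcal K}e^{-U} \tag{S.2}$$

for a constant $K_1$. There are $\tilde O(N)$ squares, so Algorithm 1 costs $\tilde O(N+C\kappa)$.

Let $z\in\mathcal K$ with $t\in\mathcal S_k$. Then $\psi(z)=0$ and $L\|t-\tau_k\|^2\le1$, so $g_k(z)\ge e^{-U(z)-1}\ge e^{-\widehat U(z)-2}$. The point retained in Step (a) of Algorithm 2 thus has subprobability density $G_+^{-1}e^{-\widehat U-2}$ on $\mathcal K$.

The number $(1+W-\widehat W)/2$ lies in $[1/4,3/4]$. Clipping therefore has an effect only when the error $E$ of Lemma S.3 satisfies $|E|>1/2$, and it then changes the value by at most $|E|/2$. By Lemma S.3,

$$\big|\mathbb E\xi_1-\tfrac12(1+W-\widehat W)\big|\le\delta .$$

By (7) and the definition of $\mathcal G$, the point accepted in a round has subprobability density

$$G_+^{-1}\exp\{-U(z)-\tfrac52+\chi(z)\}\,\mathbf 1(z\in\mathcal K),\qquad|\chi|\le2\delta .$$

By (S.2), each round succeeds with probability at least $e^{-3}/K_1$.

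Without the caps, the output density is at least $e^{-4\delta}$ times the target density, so its total variation error is at most $4\delta$. The $T$ draws are conditionally independent, and their joint error is at most $4T\delta=\varepsilon/4$. Geometric and Poisson tail bounds show that some cap is exceeded with probability at most $\varepsilon/4$. Adding $\mathbb P(\mathcal G^c)\le\varepsilon/4$ proves the error bound.

With the caps, each draw uses $\tilde O(1)$ rounds and $\tilde O(1)$ calls to the walk estimator, so it costs $\tilde O(C\kappa)$. None of the operation counts depends on whether $\mathcal G$ occurs.

*Proof of Part (ii).* Under Assumption 1, (2) gives $C\kappa\le C^2\le RC\le N/\underline c$. If $\min_iN_{i\bullet}\ge\underline c\,C$, then $\kappa\le1/\underline c$ and $N\ge\underline c\,C^2$, so $C\kappa=O(\sqrt N)$.

*Proof of Part (iii).* For independent draws from $\Pi_N^*$, Hoeffding's inequality bounds the failure probability by $\varepsilon$. By Part (i), our draws add at most $\varepsilon$ to it. ∎

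## S3 Proof of Theorem 2

In Sections S3 and S4, $\pi$ denotes the density of $\Pi_N^*$ in the coordinates $\theta$. By Lemma S.1 and the chain rule, $\log\pi$ is $\tilde O(N)$-Lipschitz on $\Theta_N$. In particular, $\max\pi\le N^{O(1)}$.

For a complete $n\times n$ table, $\Sigma$ has the following eigenspaces.

| Eigenspace | Dimension | Eigenvalue |
|---|---|---|
| Constants | $1$ | $\lambda_0=\sigma_e^2+n\sigma_\alpha^2+n\sigma_\beta^2$ |
| Row contrasts | $n-1$ | $\lambda_\alpha=\sigma_e^2+n\sigma_\alpha^2$ |
| Column contrasts | $n-1$ | $\lambda_\beta=\sigma_e^2+n\sigma_\beta^2$ |
| Interactions | $(n-1)^2$ | $\sigma_e^2$ |

Let $S_\alpha,S_\beta,S_e$ be the squared norms of the projections of $y$ on the last three spaces, and let $\bar Y$ be the grand mean. The three squared norms are scaled chi-square variables. With probability tending to one, each lies between two positive constant multiples of $N$, Assumption 2 holds, and $|\bar Y|\le\frac12B_0\log N$. We fix such data.

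Given $\eta$, the posterior of $b$ is $\mathcal N(\bar Y,\lambda_0/N)$ conditioned on $|b|\le B_0\log N$. This condition has probability at least $1/2$, so the posterior density of $b$ is $\tilde O(N^{1/4})$. Hence

$$\Pi_N^*\big(|b-\bar Y|\le N^{-5/12}\big)=\tilde O(N^{-1/6}). \tag{S.3}$$

*Proof of Part (i).* We first show that $\log\pi(\bar Y,\eta)$ is concave in $\eta$. The log prior is concave. The function $\log\det\Sigma$ is convex, being a sum of log-sum-exp functions. The remaining part of $-2\log\pi$ is

$$\frac{S_\alpha}{\lambda_\alpha}+\frac{S_\beta}{\lambda_\beta}+S_ee^{-\eta_e},\qquad\text{where}\quad\frac{S_\alpha}{\lambda_\alpha}=\frac{S_\alpha}{n}e^{-\eta_\alpha}-\frac{S_\alpha}{n^2}\,\frac{e^{\eta_e-2\eta_\alpha}}{1+e^{\eta_e-\eta_\alpha}/n},$$

and likewise for $\beta$. The two subtracted terms have Hessians of size $\tilde O(1)$. The three leading terms have a diagonal Hessian with entries at least $n/\tilde O(1)$. So the sum is convex.

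Every $\theta$ can therefore be joined to the mode by a path along which $\pi$ does not decrease: first move $b$ to $\bar Y$, then move $\eta$ along a segment.

Divide $\Theta_N$ into $J=\tilde O(N^{12})$ equal boxes with sides in $[N^{-3},2N^{-3}]$, and let $\mathcal Q_*$ be a box containing the mode. Following the path, each box $\mathcal Q$ is joined to $\mathcal Q_*$ by a chain of distinct boxes, consecutive ones sharing a face, on which $\pi\ge\frac12\sup_{\mathcal Q}\pi$.

Let $f$ be Lipschitz, and let $f_*$ be its Lebesgue average over $\mathcal Q_*$. On one box, or on the union of two adjacent boxes, the $L^1$ Poincaré inequality holds with constant at most one. Telescoping along the chain gives $\int_{\mathcal Q}|f-f_*|\le3\int_{\rm chain}\|\nabla f\|$. Multiply by $\sup_{\mathcal Q}\pi$ and sum over $\mathcal Q$:

$$\int|f-f_*|\,d\Pi_N^*\le6J\int\|\nabla f\|\,d\Pi_N^* .$$

Taking $f=\{1-\operatorname{dist}(\cdot,\mathcal A)/d\}_+$ and letting $d\downarrow0$ gives $\rho\ge1/(6J)\ge N^{-13}$.

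*Proof of Part (ii).* The only property of the updates of $\eta$ that we use is that they stay in the sieve. Put

$$\varrho_1=\frac{c\sigma_\alpha^2}{\sigma_e^2+c\sigma_\alpha^2},\qquad\varrho_2=\frac{r\sigma_\beta^2}{\sigma_e^2+r\sigma_\beta^2}.$$

Both are at most $1-1/\tilde O(1)$, uniformly on the sieve. In a Gibbs sweep, $\alpha_i$ is normal with variance at most $\sigma_\alpha^2$. Its mean is $\varrho_1$ times the average of $Y_{ij}-b-\beta_j$ over the columns of the block. The update of $\beta_j$ is analogous.

Condition on the sequence of blocks. By Minkowski's inequality, an update turns a common bound $B$ on the $L^2$ norms of the effects into the bound $\{1-1/\tilde O(1)\}B+\tilde O(1)$ for the new effect. By induction, all effects have $L^2$ norm $\tilde O(1)$ at all times.

At iteration $l$, let $\bar e_l$ be the average of $Y_{ij}-b^{(l)}-\alpha_i-\beta_j$ over the block and the $m$ sweeps. PSGLD draws $b^{(l+1)}$ from $\mathcal N(\mu_l,\epsilon_b)$ conditioned on $|b|\le B_0\log N$, where

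$$\mu_l=b^{(l)}+\tfrac12\epsilon_bN\,\bar e_l/\sigma_e^2 .$$

Let $\bar Y_S$ be the mean response in the block. Given the past and the block, the conditional means of the average row and column effects follow the recursion

$$\bar\alpha\leftarrow\varrho_1(\bar Y_S-b^{(l)}-\bar\beta),\qquad\bar\beta\leftarrow\varrho_2(\bar Y_S-b^{(l)}-\bar\alpha).$$

This contracts at rate $\varrho_1\varrho_2$. At its fixed point, the mean residual is $(\bar Y_S-b^{(l)})\sigma_e^2/(\sigma_e^2+c\sigma_\alpha^2+r\sigma_\beta^2)$. The block is uniform and independent of the past, so

$$\mathbb E\Big(\frac{\bar e_l}{\sigma_e^2}\,\Big|\,\text{past}\Big)=\frac{\bar Y-b^{(l)}}{\sigma_e^2+c\sigma_\alpha^2+r\sigma_\beta^2}+\chi_l,\qquad\|\chi_l\|_{L^2}=\tilde O(1/m). \tag{S.4}$$

The gradient of the full likelihood has $n$ in place of $r$ and $c$ in this denominator, which is the source of the bias.

Let $x_l=\mathbb E(b^{(l)}-\bar Y)^2$, and let $w=1/\tilde O(1)$ be a lower bound for the reciprocal of the denominator on the sieve. Expand the square, and use (S.4) and $\|\bar e_l/\sigma_e^2\|_{L^2}=\tilde O(1)$. This gives

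$$\mathbb E(\mu_l-\bar Y)^2\le(1-\tfrac12\epsilon_bNw)\,x_l+\tilde O(\epsilon_bN/m^2+\epsilon_b^2N^2).$$

The last term is $\tilde O(\epsilon_b)$, because $m\ge\sqrt N$ and $\epsilon_b\le N^{-2}$.

Conditioning a normal variable on an interval does not increase its variance (Brascamp and Lieb, 1976). Let $\mathsf m(\mu)$ be the mean after conditioning. Its derivative is the conditioned variance divided by $\epsilon_b$, so $\mathsf m$ is $1$-Lipschitz. Also $|\mathsf m(\bar Y)-\bar Y|\le\epsilon_b$, since $\bar Y$ is at distance at least one from both endpoints. Thus

$$x_{l+1}\le\epsilon_b+\mathbb E(|\mu_l-\bar Y|+\epsilon_b)^2\le(1-\tfrac12\epsilon_bNw)\,x_l+\tilde O(\epsilon_b).$$

Since $x_0=\tilde O(1)$ and $T\epsilon_bN\ge\sqrt N$, we obtain $x_T=\tilde O(1/N)$. By Markov's inequality, $|b^{(T)}-\bar Y|\le N^{-5/12}$ with probability $1-\tilde O(N^{-1/6})$. Comparing with (S.3) completes the proof. ∎

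## S4 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $Y_{ij}=x_{ij}\xi_{ij}$, where the $\xi_{ij}$ are independent signs. Consider the two hypotheses that their common mean is $10/\sqrt N$ or $-10/\sqrt N$.

The covariate vector lies in the interaction space. Given $\eta$, the posterior of $b$ is therefore $\mathcal N(\bar\xi,\sigma_e^2/N)$ restricted to the sieve, where $\bar\xi$ is the average sign.

The quantity $\log\det\Sigma+(y-Xb)^\top\Sigma^{-1}(y-Xb)$ is at least $N\log4$ when $\sigma_e^2\ge4$. At $\theta=0$ it is at most $N+O(\sqrt N\log N)$. The log prior is $\tilde O(1)$ and $\max\pi\le N^{O(1)}$. Hence $\Pi_N^*(\sigma_e^2\ge4)\to0$, uniformly over these data sets.

By Chebyshev's inequality, $\sqrt N\bar\xi$ is within $5$ of its mean with probability at least $0.96$. On that event, a posterior draw of $b$ has the sign of the true mean with probability at least $0.99$. The sign of the algorithm's output is thus correct with probability at least $0.85$ under each hypothesis. So its two output laws are at total variation distance at least $0.7$.

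Each new response read contributes at most $300/N$ to their Kullback–Leibler divergence. If at most $q$ responses are read, the chain rule and Pinsker's inequality give $0.7\le\sqrt{150q/N}$. Hence $q\ge N/400$. ∎

*Proof of Proposition 2.* Let $n$ be even, $R=C=2n$, $p=1$, $x_{ij}=1$ and $a=100$. The observed cells are

$$Y_{ij}=(-1)^{i+j}+(-1)^i+(-1)^j\quad(i,j\le n),\qquad Y_{ii}=(-1)^ia\quad(n<i\le2n).$$

Then $N=n^2+n$, and both assumptions hold. The posterior is invariant under exchanging $\eta_\alpha$ and $\eta_\beta$, so the set $\{\eta_\alpha<\eta_\beta\}$ has mass $1/2$. We bound the density on the hyperplane $\eta_\alpha=\eta_\beta$.

For each $\eta$, the density is largest at $b=0$. Write $\varphi(v)=\log v+1/v$ and $v_+=\sigma_\alpha^2+\sigma_\beta^2+\sigma_e^2$. The complete block has $S_\alpha=S_\beta=S_e=n^2$, so uniformly on the sieve,

$$-2\log\pi(0,\eta)=\text{const}+n^2\varphi(\sigma_e^2)+n\Phi+\tilde O(1),$$

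$$\Phi=\varphi(\sigma_\alpha^2)+\varphi(\sigma_\beta^2)+\log v_++\frac{a^2}{v_+}-2\log\sigma_e^2 .$$

Take $(\sigma_\alpha^2,\sigma_\beta^2,\sigma_e^2)=(a^2,1,1)$ as a reference point. There $\varphi(\sigma_e^2)$ is minimal and $\Phi\le2\log a^2+2.1$.

Now let $\sigma_\alpha^2=\sigma_\beta^2$. If $\sigma_e^2\notin[1/2,2]$, then $n^2\varphi(\sigma_e^2)$ exceeds its minimum by a constant multiple of $n^2$, while $n\Phi=\tilde O(n)$. Otherwise $\varphi(\sigma_\alpha^2)\ge\log(1+\sigma_\alpha^2)\ge\log(v_+/2)$, and

$$\Phi\ge3\log v_++\frac{a^2}{v_+}-4\log2\ge3\log a^2-3.1 .$$

This exceeds the value at the reference point by more than $4$. In both cases, $\pi\le e^{-n}\max\pi$ on the hyperplane. Its area within $\Theta_N$ is $\tilde O(1)$, so $\rho\le N^{O(1)}e^{-n}\le e^{-\sqrt N/2}$. ∎

## References

Belloni, A., Liang, T., Narayanan, H. and Rakhlin, A. (2015). Escaping the local minima via simulated annealing: optimization of approximately convex functions. *COLT*.

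Beskos, A., Papaspiliopoulos, O. and Roberts, G. O. (2006). Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli* 12.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22.

Ceriani, P. M., Pandolfi, A. and Zanella, G. (2024). Linear-cost unbiased posterior estimates for crossed effects and matrix factorization models via couplings. arXiv:2410.08939.

Chen, F., Chewi, S., Daskalakis, C. and Rakhlin, A. (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

Chewi, S., Gerber, P., Lu, C., Le Gouic, T. and Rigollet, P. (2022). The query complexity of sampling from strongly log-concave distributions in one dimension. *COLT*.

Dong, K., Eriksson, D., Nickisch, H., Bindel, D. and Wilson, A. G. (2017). Scalable log determinants for Gaussian process kernel learning. *NeurIPS*.

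Durfee, D., Peebles, J., Peng, R. and Rao, A. B. (2020). Determinant-preserving sparsification of SDDM matrices. *SIAM J. Comput.* 49. arXiv:1705.00985.

Gao, K. and Owen, A. B. (2020). Estimation and inference for very large linear mixed effects models. *Statist. Sinica* 30.

Ghosh, S., Hastie, T. and Owen, A. B. (2022). Backfitting for large scale crossed random effects regressions. *Ann. Statist.* 50.

Koehler, F., Lee, H. and Risteski, A. (2022). Sampling approximately low-rank Ising models: MCMC meets variational methods. arXiv:2202.08907.

Kündig, P. and Sigrist, F. (2025). Scalable Krylov subspace methods for generalized mixed-effects models with crossed random effects. arXiv:2505.09552.

Leventhal, D. and Lewis, A. S. (2010). Randomized methods for linear constraints: convergence rates and conditioning. *Math. Oper. Res.* 35.

Li, R.-H. and Yang, Y. (2026). An $m+n^{3/2}$ algorithm for counting spanning trees by $\ell_1$-regularized resistance. arXiv:2609.03574.

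Lyons, R. and Oveis Gharan, S. (2018). Sharp bounds on random walk eigenvalues via spectral embedding. *Int. Math. Res. Not.* arXiv:1211.0589.

Pandolfi, A., Papaspiliopoulos, O. and Zanella, G. (2024). Conjugate gradient methods for high-dimensional GLMMs. arXiv:2411.04729.

Papaspiliopoulos, O., Roberts, G. O. and Zanella, G. (2020). Scalable inference for crossed random effects models. *Biometrika* 107.

Papaspiliopoulos, O., Stumpf-Fétizon, T. and Zanella, G. (2023). Scalable Bayesian computation for crossed and nested hierarchical models. *Electron. J. Stat.* 17.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

Welling, M. and Teh, Y. W. (2011). Bayesian learning via stochastic gradient Langevin dynamics. *ICML*.

Zhang, X. and Li, C. (2022). Pigeonhole stochastic gradient Langevin dynamics for large crossed mixed effects models. arXiv:2212.09126.

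Zou, D., Xu, P. and Gu, Q. (2021). Faster convergence of stochastic gradient Langevin dynamics for non-log-concave sampling. *UAI*.
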